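# Stackelberg Location Planning under Cumulative Demand: A Complexity Dichotomy for Loyal Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardness proofs for competitive facility location usually rely on customers who choose among several locations. So does the $\Sigma_2^p$-completeness proof of Silva, Carvalho and Jena for Stackelberg location under cumulative demand. In their problem, two firms each move one facility over a planning horizon, time-dependent demand accumulates until it is served, and co-located firms split demand in proportions $\rho$ and $1-\rho$. This work shows that customer choice is not needed. For every fixed rational $0<\rho<1$, the problem remains $\Sigma_2^p$-complete when each customer is loyal to a single location, although a monopolist then only solves an assignment problem. For $\rho\in\{0,1\}$, the loyal case is NP-complete, and two locations per customer restore $\Sigma_2^p$-completeness. This classification holds for the optimistic and pessimistic variants, even with unit rewards and polynomially bounded demands. In the NP-complete case, the optimistic variant can require exponentially many value-function cuts, which we replace by one linear system of polynomial size. In the other cases, no single-level mixed-integer linear reformulation can be built in polynomial time unless NP = coNP.

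**Keywords:** Facility Location, Stackelberg Competition, Cumulative Demand, Computational Complexity.

## 1 Introduction

A company that operates a temporary facility, such as a pop-up store, must decide when to visit each region. If unserved demand accumulates, a later visit brings more revenue. It also gives a competitor more time to collect that revenue first.

Silva et al. (2026) model this trade-off as the *Competitive Dynamic Facility Location Problem under Cumulative Customer Demand* (CDFLP-CCD). A leader announces *her* location schedule, and a follower answers with *his* own. Customers rank the locations that they are willing to attend. When both players capture a customer at the same location, the leader receives a fraction $\rho$ of the revenue, called the splitting factor. The authors prove that the optimistic variant is $\Sigma_2^p$-complete, using $\rho=1/2$ and rankings of up to four locations. This motivates their branch-and-cut algorithm based on value-function cuts.

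The theorem leaves open which features of the model cause the difficulty. Customer choice is the natural suspect, since it embeds a covering problem in the reaction of the follower. Consider instead a market of distant towns whose inhabitants only shop locally. We call such customers *loyal*. The monopolistic problem is then an assignment problem, and one may hope that a single-level formulation also exists for the duopoly.

In this work, we show that the answer depends on the splitting factor. We keep the setting of Silva et al. (2026), with one facility per player, no logistics costs and time-dependent demands. Our contributions are the following:

1. We prove that the CDFLP-CCD with loyal customers is $\Sigma_2^p$-complete for every fixed rational $0<\rho<1$. Even computing an optimal reaction of the follower is NP-hard.
2. We show that this range of $\rho$ cannot be enlarged unless NP = coNP, because the loyal case is NP-complete for $\rho\in\{0,1\}$. For these two values, we prove $\Sigma_2^p$-completeness as soon as customers may consider two locations.
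3. For the optimistic variant with loyal customers and $\rho\in\{0,1\}$, we construct instances that need exponentially many value-function cuts, and we give an exact single-level formulation of polynomial size.

Section 2 discusses related work and Section 3 defines the problem. Section 4 states our results and Section 5 concludes. Appendix A contains the proofs.

## 2 Literature Review

### 2.1 Complexity of Competitive Location

The $(r|p)$-centroid problem is $\Sigma_2^p$-hard on graphs (Noltemeier et al., 2007) and in the plane (Davydov et al., 2014). Customer choice is essential in such single-period results, since a follower facing loyal customers would only have to sort the locations.

The splitting rule of the CDFLP-CCD comes from Hemmati and Smith (2016). The monopolistic problem was studied by Silva et al. (2025), from whom we borrow the term *loyal* and the idea of treating loyal single-facility instances as assignment problems.

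### 2.2 Bilevel Programming and Allocation Methodologies

Value-function cuts are a standard tool for integer lower levels (Lozano and Smith, 2017). Xiao et al. (2026, Theorem 3.5) show that exponentially many follower solutions may be needed in a single-period location game with proportional choice. When the lower level is a linear program, it can instead be dualized (e.g., Wood, 1993). The resulting problem may still be NP-hard, as for bilevel assignment problems (Gassner and Klinz, 2009).

Our main proof uses prices and surpluses, as in the theory of Walrasian equilibria. Markets with unit-demand buyers reduce to matchings (Shapley and Shubik, 1971). Equilibria can fail to exist outside the gross substitutes condition of Kelso and Crawford (1982), as shown by Gul and Stacchetti (1999), and allocation among submodular buyers is NP-hard (Lehmann et al., 2006).

### 2.3 Relation to Our Work

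The closest result is Theorem 1 of Silva et al. (2026), which we strengthen without relying on its proof. General hardness results for allocation problems do not apply directly. Our valuations are restricted by the order of time, and the leader herself determines them through her schedule. We must therefore build a hard reaction problem and also show that she gains nothing by avoiding it.

## 3 Mathematical Formulation

### 3.1 Problem Definition

Let $\mathcal I$, $\mathcal J$ and $\mathcal T=\{1,\dots,T\}$ denote the locations, customers and periods. In each period, each player visits at most one location. Binary variables $y_i^t$ and $z_i^t$ record the visits of the leader and the follower, whose sets of schedules are $\mathcal Y$ and $\mathcal Z$.

Customer $j$ strictly ranks a subset of locations, its *consideration set*. It spawns a rational demand $d_j^t\ge0$ at the start of period $t$. If some location in its consideration set is visited in that period, it brings all its unmet demand to the best such location $i$, which yields a reward $r_i>0$ per unit. A player who is alone at $i$ receives all this revenue. If both are present, the leader receives the fraction $\rho$ and the follower the fraction
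$$\sigma=1-\rho.$$
Demand that is still unmet after period $T$ is lost. We denote the profits by $\pi^L(\boldsymbol y,\boldsymbol z)$ and $\pi^F(\boldsymbol y,\boldsymbol z)$.

### 3.2 Stylized Formulations

Let $\mathcal F(\boldsymbol y)=\arg\max_{\boldsymbol z\in\mathcal Z}\pi^F(\boldsymbol y,\boldsymbol z)$ be the set of optimal reactions. The *optimistic* and *pessimistic* variants are, respectively,
$$\max_{\boldsymbol y\in\mathcal Y}\ \max_{\boldsymbol z\in\mathcal F(\boldsymbol y)}\pi^L(\boldsymbol y,\boldsymbol z)
\qquad\text{and}\qquad
\max_{\boldsymbol y\in\mathcal Y}\ \min_{\boldsymbol z\in\mathcal F(\boldsymbol y)}\pi^L(\boldsymbol y,\boldsymbol z).$$
The *high-point relaxation* $\mathcal H$ maximizes $\pi^L$ over $\mathcal Y\times\mathcal Z$. Silva et al. (2026) write it as a mixed-integer program of polynomial size in which both profits are linear expressions.

### 3.3 Profit Functions with Loyal Customers

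Suppose that every consideration set has at most one location. We can merge the customers of each location and absorb the rewards into the demands. Let $D_i^{\ell t}$ be the demand spawned at location $i$ in periods $\ell+1,\dots,t$.

Fix $\boldsymbol y$ and set $y_i^0=1$. Whenever $y_i^\ell=1$, the *segment* $(i,\ell)$ runs from period $\ell+1$ to the next visit $e$ of the leader to $i$, inclusive. We call such a segment *closed*. If there is no next visit, the segment is *open* and runs to $T$.

Let $s$ be the last period of the segment in which the follower is alone at $i$, with $s=\ell$ if there is none. His revenue from the segment is
$$
\begin{cases}
D_i^{\ell s}+\sigma D_i^{se}&\text{if the segment is closed and } z_i^e=1,\\
D_i^{\ell s}&\text{otherwise.}
\end{cases}\tag{1}
$$
The leader receives the rest of each closed segment and nothing from the open ones.

## 4 Complexity and Solution Methods

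We classify the problem in Section 4.1, and draw consequences for exact methods in Sections 4.2 and 4.3.

### 4.1 Theoretical Complexity

Fix a variant, a rational $\rho\in[0,1]$ and an integer $k\ge1$.

> **Decision version of the CDFLP-CCD with parameters $(\rho,k)$**
>
> INSTANCE: An instance with splitting factor $\rho$ and consideration sets of size at most $k$, and a rational number $\Pi$.
>
> QUESTION: Is the optimal value at least $\Pi$?

**Theorem 1.** *In both variants, the decision version with parameters $(\rho,k)$ has the complexity given below. All hardness statements hold with unit rewards and polynomially bounded integer demands.*

| | $\rho\in\{0,1\}$ | $0<\rho<1$ |
|---|---|---|
| $k=1$ (loyal customers) | NP-complete | $\Sigma_2^p$-complete |
| $k\ge2$ | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |

The difference within the first row originates in the problem of the follower.

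**Proposition 1.** *With loyal customers, an optimal reaction to a given schedule can be computed in polynomial time if $\rho\in\{0,1\}$, under either tie-breaking rule. Computing one is strongly NP-hard for every fixed rational $0<\rho<1$.*

For $\rho\in\{0,1\}$, only one visit per segment matters in (1). For fractional $\rho$, the follower may profit from both preceding the leader and meeting her. As an example, let $\rho=1/2$ and take a closed segment of three periods with accumulated demands $4$, $8$ and $16$. Suppose that these periods are worth $1$, $3$ and $4$ to the follower elsewhere. Visiting in periods $\{1\}$, $\{2\}$, $\{3\}$, $\{1,3\}$ or $\{2,3\}$ then gives him a net gain of $3$, $5$, $4$, $5$ or $5$. He therefore needs *either period 2, or both periods 1 and 3*. Our reduction uses this choice as a Boolean variable.

With loyal customers, competition, accumulation and splitting are all needed for $\Sigma_2^p$-hardness, unless NP = coNP. Without competition, the problem is a matching between periods and locations. Without accumulation, it separates into single-period games that can be solved by enumeration. Without splitting, it is in NP.

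Theorem 1 also limits what geometry can offer. Every loyal instance can be placed on a line, with distance-based rankings and a common travel radius, by spacing the locations far enough apart.

### 4.2 Single-Level Reformulation

For loyal customers, introduce continuous variables $\alpha_t,\beta_{i\ell}\ge0$ and the constraints
$$\alpha_t+\beta_{i\ell}\ \ge\ D_i^{\ell t}\Big(y_i^\ell-\sum_{\ell<s<t}y_i^s-\rho\,y_i^t\Big)\qquad \forall i\in\mathcal I,\ 0\le\ell<t\le T,\tag{2}$$
$$\pi^F(\boldsymbol y,\boldsymbol z)\ \ge\ \sum_t\alpha_t+\sum_{i,\ell}\beta_{i\ell}.\tag{3}$$

**Theorem 2.** *For loyal customers and $\rho\in\{0,1\}$, adding (2)–(3) to $\mathcal H$ gives an exact formulation of the optimistic variant. For every other pair $(\rho,k)$ and either variant, no polynomial-time algorithm turns each instance into a mixed-integer linear program with the same optimal value, unless NP = coNP.*

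The added system has $O(|\mathcal I|T)$ variables and $O(|\mathcal I|T^2)$ constraints.

### 4.3 Value-Function Cuts

By a *value-function cut* for a schedule $\boldsymbol z^\star$, we mean an inequality $\pi^F(\boldsymbol y,\boldsymbol z)\ge\varphi(\boldsymbol y)$ with $\varphi(\boldsymbol y)\le\pi^F(\boldsymbol y,\boldsymbol z^\star)$ for all $\boldsymbol y\in\mathcal Y$. This covers the tailored and tightened cuts of Silva et al. (2026). No family of such cuts can match the size of (2)–(3).

**Proposition 2.** *Let $\rho\in\{0,1\}$. For every $m\ge1$, there is a loyal instance with at most $5m$ periods and $O(m)$ locations on which $\mathcal H$, with fewer than $2^m$ value-function cuts added, has an integer optimum strictly above the optimistic value.*

## 5 Conclusion

This paper determines the complexity of the CDFLP-CCD for every rational splitting factor and every bound on the size of consideration sets. Any fractional split makes the problem $\Sigma_2^p$-complete, even if no customer has a choice of location. The only case in this classification that drops to NP combines loyal customers with a player who wins all co-locations. There, a compact formulation replaces a possibly exponential family of cuts for the optimistic variant.

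Our reductions use demands that vary over time and concern exact optimization. They leave open the complexity of loyal instances with constant spawning demands, as well as the approximability of loyal instances.

## Appendix A Mathematical Proofs

Appendix A.1 proves the membership statements of Theorem 1. Appendix A.2 provides an auxiliary lemma, and Appendices A.3–A.5 prove the hardness statements. Proposition 1 is proved in Appendices A.1 and A.3, and the remaining results in Appendix A.6.

We use the following $\Sigma_2^p$-complete problem (Wrathall, 1976).

> **$\exists\forall$3SAT**
>
> INSTANCE: A 3CNF formula $E(\boldsymbol x,\boldsymbol x')$.
>
> QUESTION: Is there an assignment of $\boldsymbol x$ for which $E(\boldsymbol x,\cdot)$ is unsatisfiable?

### A.1 Membership Proofs

The optimistic value is at least $\Pi$ if and only if some $(\boldsymbol y,\boldsymbol z)$ has $\pi^L(\boldsymbol y,\boldsymbol z)\ge\Pi$ and satisfies $\pi^F(\boldsymbol y,\boldsymbol z')\le\pi^F(\boldsymbol y,\boldsymbol z)$ for all $\boldsymbol z'$. For the pessimistic value, we also require $\pi^L(\boldsymbol y,\boldsymbol z')\ge\Pi$ whenever the last inequality is tight. Both variants are thus in $\Sigma_2^p$.

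Now let customers be loyal, let $\rho\in\{0,1\}$, and fix $\boldsymbol y$. Join each segment $(i,\ell)$ to each of its periods $t$ by an edge of weight $(1-\rho y_i^t)D_i^{\ell t}$. By (1), the revenue of the follower from a segment is the largest weight among his visits to it. Hence every schedule yields a matching with the same revenue in each segment, and every matching yields such a schedule. Maximizing $\pi^F$ is therefore a bipartite matching problem.

To break ties, scale the data to integers and let $\varepsilon=1/(2+\sum_iD_i^{0T})$. Optimistic reactions maximize $\pi^F+\varepsilon\pi^L$, and pessimistic ones maximize $\pi^F-\varepsilon\pi^L$. Moreover, $\pi^L$ is a constant minus the revenue of the follower from closed segments. It suffices to multiply the edge weights of those segments by $1-\varepsilon$ or $1+\varepsilon$, respectively.

This proves the first part of Proposition 1. It also shows that $\boldsymbol y$ is a polynomially verifiable certificate, so both variants are in NP. $\square$

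### A.2 Assigning Leftover Demand

An *instance with leftovers* is a loyal instance with two disjoint sets of locations $\mathcal I^L,\mathcal I^F$ and a family of disjoint pairs of other locations. Along with her schedule, the leader publicly *picks* one location from each pair. After period $T$, she receives the unmet demand at $\mathcal I^L$ and at the picked locations. The follower receives the unmet demand at $\mathcal I^F$ and at the unpicked members of pairs. Other unmet demand is lost.

**Lemma 1.** *Fix a rational $\rho\in[0,1]$. From an instance with leftovers whose demands are integers of total $M-1$, one can compute in polynomial time an ordinary loyal instance and an integer $K$ such that, in both variants, the new optimal value is $K$ plus the old one. The new demands are integers bounded by a polynomial in $M$ and $|\mathcal I|$.*

*Proof.* We append periods indexed by $q=1,\dots,N$. In period $q$, one or two *target* locations each spawn an amount $H_q$. Let $K=\sum_qH_q$. Call a schedule of the leader *regular* if it visits a target of period $q$ in every appended period $q$.

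**Case $\rho>0$.** Let $H_q=2M(q+\lceil1/\rho\rceil)$. We append one period for each element of $\mathcal I^L\cup\mathcal I^F$ and for each pair. Exactly two locations spawn demand in it:

- For $i\in\mathcal I^L$, the target is $i$, and a new location spawns $H_q-M$.
- For $i\in\mathcal I^F$, the target is a new location, and $i$ spawns $H_q-M$.
- For a pair, both members are targets.

Each location spawns at most once in the appended periods. In period $q$, a location other than its targets therefore holds at most $H_q-M$ units of appended demand. As the original demand is below $M$, an irregular schedule earns less than $K$.

Against a regular schedule, the follower obtains at least $H_q-M$ appended units in period $q$ at the spawning location that the leader leaves free. Any other move gives at most $H_q-2M$ such units, because $\sigma H_q\le H_q-2M=H_{q-1}$. Every optimal reaction thus visits the free spawning location in each appended period.

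**Case $\rho=0$.** Let $H_q=qM$. Each appended period also has one *bait* location, which spawns $M+2K$ units. This exceeds the total of all non-bait demand. We append, in this order:

- for each $i\in\mathcal I^L$, a period with target $i$ and a new bait;
- for each pair, a period with both members as targets and a new bait;
- for each $i$ in $\mathcal I^F$ or in a pair, a period with a new target and bait $i$.

Since $\rho=0$, the follower collects all bait amounts by visiting each bait when it spawns, whatever the leader does. This is the only way to collect them all, because the $N$ baits are distinct and appear one per period. Every optimal reaction therefore does so, and the leader receives no bait amount. In period $q$ she collects at most $H_q$ units of target demand, and at most $H_q-M$ away from the targets of that period. Again, an irregular schedule earns less than $K$.

**Both cases.** Regular schedules correspond to strategies in the instance with leftovers, where the visited member of each pair is the pick. The forced moves of the follower distribute the original unmet demand as prescribed. They add $K$ to the profit of the leader and a constant to that of the follower. Optimal reactions therefore correspond as well, and the lemma follows. $\square$

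### A.3 Hardness for Loyal Customers and $0<\rho<1$

We start from an intermediate problem.

> **Paired Unsatisfiability**
>
> INSTANCE: A CNF formula with nonempty clauses in which each variable has at most two positive occurrences and one negative occurrence, and a family of disjoint pairs of clauses.
>
> QUESTION: Can one delete exactly one clause of each pair so that the kept clauses are unsatisfiable?

This problem is $\Sigma_2^p$-hard. Given an $\exists\forall$3SAT instance, add the pair of unit clauses $(x),(\neg x)$ for each variable $x$ of $\boldsymbol x$. Then, as in Tovey (1984), replace the occurrences of each repeated variable by distinct copies, tied together by a cycle of unpaired implications. Each copy occurs once with each sign in its cycle, and once elsewhere. Negating a copy where necessary gives the required signs.

**Reduction.** Let there be $n$ variables, the last of which is a dummy without occurrences. Let $m$ be the number of kept clauses, which does not depend on the deletions. We build an instance with leftovers and $T=3n$ periods.

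Variable $j$ owns the periods $a=3j-2$, $b=3j-1$ and $c=3j$. Its negative occurrence is assigned to $b$, and its positive occurrences to distinct periods among $a$ and $c$. Set
$$\Lambda=\Big\lceil\frac{m+2}{\rho\sigma}\Big\rceil,\qquad \Delta=\frac{\sigma\Lambda}{\rho},\qquad w_a=j(3\Lambda+\Delta),\quad w_b=w_a+\Lambda,\quad w_c=w_a+2\Lambda.$$
The *price* of period $t$ is $p_t=\sigma w_t$. Since $\sigma\Lambda\ge2$ and $\rho w_t\ge\rho w_1=\Lambda+2\rho\Lambda$, we have
$$p_{t+1}\ge p_t+2\qquad\text{and}\qquad p_t+1\le w_t-\Lambda.\tag{4}$$

There are two kinds of locations.

- **Homes.** Each period $t$ has a home $h_t\in\mathcal I^F$, which spawns $w_t$ in period $t$. For each variable $j$, the home $h_c$ also spawns $A_j=(p_a+1)/\rho$ in period $a$ and $\Delta$ in period $b$. Its total up to period $b$ is $B_j=A_j+\Delta=(p_b+1)/\rho$.
- **Clause locations.** Each clause has one location. Its total spawned demand is raised to $p_t+1$ in each period $t$ assigned to one of its literals, and to $p_T$ in period $T$. By (4), these increments are positive. Unpaired clauses belong to $\mathcal I^L$. Paired clauses form the pairs, and picking a clause means keeping it.

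All demand is eventually paid to one of the players. Every optimal reaction therefore minimizes $\pi^L$, and the two variants coincide.

Call the leader *compliant* if she visits $h_t$ in every period $t$. Her picks are unrestricted.

**Lemma 2.** *There is a polynomial-time computable number $V$, independent of the picks, such that a compliant leader has $\min_{\boldsymbol z}\pi^L\ge V$, with equality if and only if the kept clauses are satisfiable.*

*Proof.* The homes and kept clauses have total demand $W=\sum_tw_t+\sum_jB_j+mp_T$. The leader receives all of it, except what the follower takes.

Let $v_i(S)$ be the amount that he takes from her at location $i$ by visiting it exactly in the periods of $S$. For deleted clauses, $v_i=0$. Define the surplus $u_i(S)=v_i(S)-\sum_{t\in S}p_t$, and let $u_i^*$ be its maximum. Put $V=W-\sum_tp_t-\sum_iu_i^*$. If he visits each $i$ in the periods $S_i$, then
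$$\pi^L=V+\sum_i\big(u_i^*-u_i(S_i)\big)+\sum_{t\notin\bigcup_iS_i}p_t.\tag{5}$$
Thus $\pi^L\ge V$, with equality exactly when he is never idle and every $S_i$ maximizes $u_i$. We now list the maximizers.

For a deleted clause, $u_i^*=0$, attained only by $\emptyset$. For a home $h_t$ with $t$ not divisible by 3, $u_i^*=0$, attained by $\emptyset$ and $\{t\}$.

For a kept clause, only the last visit affects $v_i$, so earlier visits lower the surplus. A single visit has surplus $1$ in a period assigned to the clause and $0$ in period $T$. In any other period its surplus is negative, by (4). Hence $u_i^*=1$, attained exactly by one visit in an assigned period.

For the home $h_c$ of variable $j$, visits outside $\{a,b,c\}$ add nothing to $v_i$. Neither does a visit in $a$ when $b\in S$. Let $U_j=B_j-p_b=\sigma B_j+1$. Using (1) and $\sigma w_c=p_c$, the remaining nonempty sets give:

| $S$ | $v_i(S)$ | $u_i(S)$ |
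|---|---|---|
| $\{a\}$ | $A_j$ | $\sigma A_j+1<U_j$ |
| $\{b\}$ | $B_j$ | $U_j$ |
| $\{c\}$ | $\sigma B_j+p_c$ | $U_j-1$ |
| $\{a,c\}$ | $\rho A_j+\sigma B_j+p_c$ | $U_j$ |
| $\{b,c\}$ | $B_j+p_c$ | $U_j$ |

The maximizers are $\{b\}$, $\{a,c\}$ and $\{b,c\}$. In particular, $\sum_iu_i^*=m+\sum_jU_j$, so $V$ does not depend on the picks.

Suppose that $\pi^L=V$. Set variable $j$ to true if $b\in S_{h_c}$, and to false if $S_{h_c}=\{a,c\}$. Each kept clause is visited in the period of one of its literals, and that period is then absent from $S_{h_c}$ for the corresponding variable. If the period is $b$, the literal is negative and the variable is false. If it is $a$ or $c$, the literal is positive and the variable is true. All kept clauses are thus satisfied.

Conversely, take a satisfying assignment. The follower visits $h_c$ in period $b$ for each true variable, and in periods $a$ and $c$ for each false one. He visits each kept clause in the period of one true literal, and he visits $h_t$ in every remaining period $t$. No period is used twice or left idle, and every $S_i$ is a maximizer. Hence $\pi^L=V$. $\square$

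**Lemma 3.** *A leader who is not compliant has $\min_{\boldsymbol z}\pi^L<V$.*

*Proof.* Let the follower apply the following rule. In each period $3j-2$, he visits $h_{3j}$. In every other period, he copies the move of the leader.

Against a compliant leader, this rule is never idle, gives each home a maximizer, and visits no clause. By (5), she earns $V+m$. This amount consists of $mp_T$ from the kept clauses and of
$$\gamma_a=w_a,\qquad\gamma_b=\rho w_b,\qquad\gamma_c=\rho(w_c+\Delta)$$
in the three periods of each variable.

Now apply the rule against an arbitrary leader. She still earns at most $mp_T$ from the kept clauses. The rest of her profit comes from visits to homes and deleted clauses. A visit to $h_t$ in period $t$ yields at most $\gamma_t$, because each amount $A_j$ is served in the period in which it spawns.

We bound the other visits in a period $t$ of variable $j$.

- A deleted clause holds at most $p_t+1\le w_t-\Lambda$.
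- A home $h_s$ with $s<t$ holds at most $w_s$, or $w_s+\Delta$ if $s$ is divisible by 3. In both cases, this bound equals $w_{s+1}-\Lambda\le w_t-\Lambda$.
- If $t=a$, she shares $h_c$ with the follower and receives $\rho A_j=p_a+1\le w_a-\Lambda$. If $t=b$, then $h_c$ holds $\Delta\le w_b-\Lambda$.
- All other homes are empty.

In periods $b$ and $c$, she receives only the fraction $\rho$ of what a location holds. Consequently, in each period $t$ in which she does not visit $h_t$, she collects at most $\gamma_t-\rho\Lambda$ from homes and deleted clauses. There is at least one such period, so $\pi^L\le V+m-\rho\Lambda<V$. $\square$

**Positive Direction.** If some choice of kept clauses is unsatisfiable, the leader picks them and complies. By Lemma 2, the optimal value exceeds $V$.

**Negative Direction.** If every choice is satisfiable, Lemmas 2 and 3 show that the optimal value equals $V$.

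Since $\rho$ is fixed, scaling by a constant makes all demands, all profits and $V$ integers of polynomial magnitude. After this scaling, Lemma 1 with threshold $K+V+1$ proves $\Sigma_2^p$-hardness for $k=1$, and hence for all $k$.

Finally, apply the construction to an ordinary 3SAT formula, without pairs, and fix the compliant regular schedule. By Lemma 2 and the correspondence of reactions in the proof of Lemma 1, any optimal reaction reveals whether the formula is satisfiable. This completes the proof of Proposition 1. $\square$

### A.4 Hardness for Loyal Customers and $\rho\in\{0,1\}$

We reduce from Vertex Cover, which is NP-complete (Karp, 1972). Let a graph have vertices $1,\dots,n$, a set of $m$ edges, and minimum cover size $\tau$.

**Reduction.** Set $T=n$ and $P=(n+m)(3n+2)+1$. For each vertex $t$, we create locations that spawn demand only in period $t$:

- a location $h_t$ with demand $P+3t$;
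- a location $f_t$ with demand $P+3t+1$;
- for each edge $e$ incident to $t$, a location $(e,t)$ with demand $P+3t+2$.

The two locations of each edge form a pair, and $\mathcal I^L=\mathcal I^F=\emptyset$.

As $\rho\in\{0,1\}$, the demand of a location is never divided. The leader obtains the demand of $g\le n+m$ locations, so her profit lies in $[gP,(g+1)P)$. We show that the optimal $g$ is $n+m-\tau$ in both variants. Given her picks, let $X$ be the set of vertices $t$ for which some $(e,t)$ is picked. This set is a vertex cover.

**Lower Bound.** The leader picks so that $|X|=\tau$, and visits $h_t$ in each period $t$. The follower obtains the unpicked edge locations in any case. Beyond these, his visit in period $t\in X$ gains at most $P+3t+2$, with equality only at a picked $(e,t)$. His visit in period $t\notin X$ gains at most $P+3t+1$, with equality only at $f_t$. These bounds can be attained together, so every optimal reaction attains them. The leader keeps all $h_t$ and $m-\tau$ picked locations.

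**Upper Bound.** Fix any strategy of the leader and any optimal reaction. Call each of her visits and picks an *attempt*, which succeeds if it brings her the demand of its location. She makes at most $n+m$ attempts. We claim that, for each $t\in X$, some attempt on a location $(\cdot,t)$ fails.

Suppose otherwise, and take a picked $(e,t)$. Since this pick succeeds, nobody visits $(e,t)$ in period $t$ or later. Cancel the visit of the follower in period $t$, if there is one. If it was to some $(e',t)$, he loses nothing. Indeed, either the leader attempts that location and obtains it, or it is unpicked and she never visits it. If the visit was elsewhere, he loses at most $P+3t+1$. Visiting $(e,t)$ instead gains him $P+3t+2$, which contradicts optimality.

At least $|X|\ge\tau$ attempts therefore fail, and $g\le n+m-\tau$.

For an integer $\tau_0$, the optimal value is thus at least $(n+m-\tau_0)P$ if and only if $\tau\le\tau_0$. Lemma 1 completes the reduction. $\square$

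### A.5 Hardness for $k=2$ and $\rho\in\{0,1\}$

Take an $\exists\forall$3SAT instance $E$ and a new variable $\omega$. Replace each clause $(l_1\vee l_2\vee l_3)$ by $(l_1\vee l_2\vee\eta)$ and $(\neg\eta\vee l_3\vee\omega)$, with a new variable $\eta$ for each clause.

Garey et al. (1976) replace a three-literal clause by ten clauses of at most two literals, using one more variable. At most seven of the ten can hold, and seven can be reached exactly when the original clause is true. Applying this to all clauses gives a list $\Psi$ and a number $\kappa$ with two properties:

- No assignment satisfies more than $\kappa$ clauses of $\Psi$.
- An assignment of $(\boldsymbol x,\omega)$ extends to one that satisfies $\kappa$ clauses if and only if $\omega$ is true or $E(\boldsymbol x,\cdot)$ is satisfiable.

Let $\xi_1,\dots,\xi_n$ be the variables, the first $n_1$ of which form $\boldsymbol x$.

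**Reduction.** Set $T=n+1$. The locations are partitioned into *menus* $Y_t$ for the leader and $Z_t$ for the follower, for $t\in\mathcal T$. Let $Z_t=\{[\xi_t],[\neg\xi_t]\}$ for $t\le n$, and $Y_t=\{[\xi_t]',[\neg\xi_t]'\}$ for $t\le n_1$. Every other menu is a single new location.

The following *small* customers spawn demand only in period 1:

- Each clause of $\Psi$ has a customer of demand 2, who considers the locations $[l]$ of its literals.
- Each literal $l$ over $\boldsymbol x$ has a customer of demand 2, with ranking $[\neg l]'\succ[l]$.
- A *bonus* customer of demand 1 considers $[\neg\omega]$ and the location of $Y_T$.

Let $M-1$ be their total demand. Each menu of period $t$ also has a *large* customer, who considers exactly that menu and spawns only in period $t$. Its demand is $(T+1)M$ if the menu belongs to the player who wins co-locations, and $M$ otherwise. Unspecified rankings are arbitrary. The threshold $\Pi$ is the total large demand of the menus $Y_t$, plus $2n_1+1$.

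A player captures all $T$ of their own large customers only by *following the menus*, that is, by visiting their menu of period $t$ in every period $t$. Moreover, $(T+1)M$ exceeds the total demand of all customers whose demand is smaller.

If $\rho=0$, every optimal reaction therefore follows the menus, and the leader must follow hers to reach $\Pi$. If $\rho=1$, she must follow her menus to reach $\Pi$. The follower then obtains nothing from her large customers, and every optimal reaction follows his menus. In both cases, it suffices to consider schedules that follow the menus.

Such a schedule of the leader encodes an assignment of $\boldsymbol x$. It captures the customers of the $n_1$ false literals, worth $2n_1$. The schedule of the follower encodes an assignment of all variables. From clause and literal customers, he earns $2\kappa+2n_1$ if he satisfies $\kappa$ clauses and agrees with $\boldsymbol x$, and at least 2 less otherwise. The former is always possible with $\omega$ true. As the bonus is only 1, every optimal reaction satisfies $\kappa$ clauses and agrees with $\boldsymbol x$.

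**Positive Direction.** If $E(\boldsymbol x,\cdot)$ is unsatisfiable, every optimal reaction sets $\omega$ to true. The leader captures the bonus in period $T$ and earns $\Pi$.

**Negative Direction.** If $E(\boldsymbol x,\cdot)$ is satisfiable for all $\boldsymbol x$, every optimal reaction sets $\omega$ to false and captures the bonus. The leader earns less than $\Pi$.

This completes the proof of Theorem 1. $\square$

### A.6 Reformulation and Cut Proofs

#### A.6.1 Proof of Theorem 2

For $\boldsymbol y\in\mathcal Y$, the right-hand side of (2) is the edge weight from Appendix A.1 whenever $(i,\ell)$ is a segment containing $t$. Otherwise it is nonpositive. By linear programming duality for bipartite matching, the minimum of $\sum_t\alpha_t+\sum_{i,\ell}\beta_{i\ell}$ subject to (2) and nonnegativity equals $\max_{\boldsymbol z'}\pi^F(\boldsymbol y,\boldsymbol z')$. Hence (2)–(3) can be satisfied exactly when $\boldsymbol z\in\mathcal F(\boldsymbol y)$.

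The decision version of mixed-integer linear programming is in NP. By Theorem 1, a polynomial-time reformulation in any other case would give $\Sigma_2^p\subseteq\mathrm{NP}$, and thus NP = coNP. $\square$

#### A.6.2 Proof of Proposition 2

Apply Appendix A.4 and Lemma 1 to a graph made of $m$ disjoint edges. The resulting instance has $O(m)$ locations. It has $3m$ periods if $\rho=1$, and $5m$ if $\rho=0$.

For each of the $2^m$ choices of picks, let $\boldsymbol y$ be the regular schedule that visits $h_t$ in each original period $t$. Every choice has $|X|=\tau=m$. By the lower-bound argument of Appendix A.4, the optimal reaction to $\boldsymbol y$ is unique and visits all picked locations during the original periods, and no unpicked one. Distinct choices thus have distinct optimal reactions.

Obtain $\boldsymbol z$ from this reaction by replacing one such visit to a picked $(e,t)$ with a visit to $f_t$. The follower loses exactly 1. The leader gains one more location, so $\pi^L(\boldsymbol y,\boldsymbol z)$ exceeds the optimistic value.

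All profits are integers. A value-function cut for $\boldsymbol z^\star$ can therefore exclude $(\boldsymbol y,\boldsymbol z)$ only if $\boldsymbol z^\star$ is the optimal reaction to $\boldsymbol y$. Each cut excludes at most one of these $2^m$ solutions, so with fewer than $2^m$ cuts one of them remains feasible. $\square$
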